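# Polynomial-Time Reachability in Hamiltonian Systems with One Actuator and One Demonstration per Potential Well

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for data-driven control of nonlinear systems usually degrade exponentially with the state dimension. It was recently proposed that Hamiltonian structure avoids this, because recurrence returns the state to regions where a demonstration can be reused. That argument needs ergodic energy layers, and it moves the exponential from the data to the waiting time. In this paper we remove it from both, in the sense of smoothed analysis. We consider mechanical systems with $d$ degrees of freedom, a smooth confining potential and one bounded scalar input, after a random perturbation of arbitrarily small size $\sigma$. We prove that, with high probability, any state can be steered exactly to any other in time polynomial in $d$ and $1/\sigma$. The potential may be nonconvex, and no ergodicity or rank condition is assumed. We then show that one demonstration per potential well gives a model-free chain policy that reaches the target from every initial state in a given ball, in time polynomial also in the expected number of wells. For a strongly convex potential, one demonstration suffices. Under an energy cap, one demonstration per well is necessary for any learner that runs in subexponential time.

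## I. Introduction

A basic question in data-driven control is which structural assumptions make a nonlinear system learnable at a cost polynomial in its dimension. Smoothness alone is not enough. The known bounds for stability certificates, stabilization and reachability analysis are exponential in the dimension [2]–[4], and even underactuated linear systems can be exponentially hard to learn to control [5].

Ouyang, Liu and Mallada [1] proposed Hamiltonian structure as the missing inductive bias. Their chain policies replay pieces of demonstrations on certified balls, and otherwise wait for the free flow to return to one of these balls. They bound the number of balls with no explicit dependence on the dimension. To do so they assume that the Hamiltonian is strongly convex, that its energy layers are ergodic, and that an expert can change the energy at a uniform rate. Their bound on the reaching time depends on return times that are also assumed. By Liouville's theorem, the number of balls times the waiting time is in general exponential in the dimension (Proposition 1). So the question behind [1] remains: can Hamiltonian structure make both the data and the time polynomial?

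It is not even clear that fast demonstrations exist. The classical controllability theorems for conservative systems [6]–[8] rest on recurrence or ergodicity and give no time bound. Small-time results such as [9] use unbounded inputs of a special form. In the worst case there is no bound at all, since part of the system may be decoupled from the actuator.

We answer the question for mechanical systems, using the smoothed analysis of Spielman and Teng [10]. An adversary chooses the potential and the actuator, and both are then slightly perturbed at random. We obtain three results.

1. With one bounded input, the system is exactly controllable in polynomial time, however many wells the potential has (Theorem 1).
2. A model-free braking law that reads one scalar output brings any state to rest in a well (Theorem 2). One demonstration per well then solves the reachability problem (Theorem 3). If there are $k$ wells, $O(k/\delta)$ demonstrations of an arbitrary expert from random initial states give failure probability $\delta$. The time is polynomial in the dimension and in the expected number of wells.
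3. Under an energy cap, the dependence on the number of wells cannot be avoided (Proposition 2).

To our knowledge, Theorem 1 is the first bound polynomial in the dimension on the controllability time of a general class of nonlinear conservative systems with a single bounded input.

Several ideas in the proofs have earlier sources. Isoperimetric growth of reachable sets was used for fully actuated motion in incompressible flows [11], [12]. Our excitation estimate is a relative of generic observability and embedding theorems [13], [14]. The quantitative version in [15] depends on the geometry of an attractor, whereas we need constants that are polynomial for every potential. Damping through the passive output is due to Jurdjevic and Quinn [16]. Turning stabilization into controllability by time reversal is Russell's principle [17], and reversed trajectories are also used in robot learning [18]. We escape saddles by the thin-region argument of Jin et al. [19], carried out here through a single actuator. Lemma 3 is a quantitative Sard theorem in the spirit of [20], with polynomial dependence on the dimension.

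Section II sets up the model. Section III proves the main results, Section IV gives the lower bounds, and Section V discusses limitations and open questions.

*Notation:* $\|\cdot\|$ is the Euclidean norm or the induced operator norm, and $\|\cdot\|_2$ is the $L^2$ norm in time. $\mathcal B_r(x)$ is a closed ball, $\mathcal B_r=\mathcal B_r(0)$, and $A^r$ is the closed $r$-neighborhood of a set $A$. The letters $C$ and $c$ denote absolute constants that may change from line to line.

## II. Preliminaries and Problem Formulation

### A. Hamiltonian System

**Definition 1 (Mechanical System).** The state is $x=(q,p)\in\mathbb R^{2d}$ with $d\ge2$, and

$$\dot q=p,\qquad \dot p=-\nabla V(q)+G(q)u,\qquad u\in[-1,1].\tag{1}$$

The Hamiltonian is $H=\frac12\|p\|^2+V(q)$, and the passive output is $y=G(q)\cdot p$.

We write $\phi(t,x,u)$ for the solution and $\phi_t=\phi(t,\cdot,0)$ for the free flow. Three structural facts will be used.

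- The energy balance is $\dot H=uy$.
- The free flow preserves volume.
- With $\Theta(q,p)=(q,-p)$, if $(x(t),u(t))$ solves (1) on $[0,T]$, then so does $(\Theta x(T-t),u(T-t))$.

The pair $(V,G)$ will be a perturbation of a nominal pair $(V_0,G_0)$ that satisfies two assumptions.

**Assumption 1 (Smoothness).** $V_0\in C^3$ and $G_0\in C^2$, and $D^2V_0$, $D^3V_0$, $G_0$, $DG_0$, $D^2G_0$ have norm at most $1$.

Any finite bounds reduce to these by a change of time unit.

**Assumption 2 (Confinement and Nonvanishing Input).** There are $\mu\in(0,1]$ and $R\ge1$ such that $\|G_0\|\ge\mu$ and $V_0=V_c+V_b$, where $D^2V_c\succeq\mu I$, $\nabla V_c(0)=0$, and $|V_b|,\|\nabla V_b\|\le R$.

For example, $V_0$ may describe a network of bistable oscillators, with $G_0=e_1$ a force on one of them.

### B. Smoothed Plants

Let $\beta(s)=(1-s^2)_+^4$, and define the random function

$$\psi(s)=c_\beta\sum_{m\ge0}\sum_{l\in\mathbb Z}\xi_{m,l}\,2^{-4m}\beta(2^ms-l),$$

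where the $\xi_{m,l}$ are independent and uniform on $[-1,1]$, and $c_\beta=1/(4\max_{r\le3}\sup|\beta^{(r)}|)$. Then $\psi$ and its first three derivatives are bounded by $1$.

**Definition 2 (Smoothed Plant).** Fix any $0<\sigma\le\mu/(10d^2)$. Let the $\psi_{ij}$ be copies of $\psi$ and let $\xi_0,\dots,\xi_d$ be uniform on $[-1,1]$, all independent. Set

$$V(q)=V_0(q)+\sigma\Big(\tfrac12\xi_0\|q\|^2-\sum_{j=1}^d\xi_jq_j+\sum_{j=1}^d\psi_{0j}(q_j)\Big),\qquad G_i(q)=G_{0,i}(q)+\sigma\sum_{j=1}^d\psi_{ij}(q_j).$$

The perturbation is drawn once, and the resulting plant is deterministic. Throughout, $\Lambda$ is any number with

$$\Lambda\ge\max\{\Lambda_0,\,d,\,R,\,1/\sigma\}.$$

Here $\Lambda_0$ is an absolute constant. It is taken large enough for the finitely many inequalities used below of the form $C\Lambda^a\le\Lambda^b$ with $a<b$, or $\Lambda^C\le e^\Lambda$.

For every realization, the five norms in Assumption 1 are at most $2$. In particular, (1) is $4$-Lipschitz in $x$. Since $\mu\ge40/\Lambda$, we also have

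$$\|x\|^2/\Lambda-3\Lambda\le H(x)-H(0)\le2\|x\|^2+\Lambda^2,\tag{2}$$

$$\|G\|\ge1/\Lambda,\qquad\|\nabla V(q)\|\le2\|q\|+2\Lambda,\qquad\|\nabla V(q)\|\le1\Rightarrow\|q\|\le\Lambda^2.\tag{3}$$

**Definition 3 (Well).** A well of $V$ is a critical point with positive definite Hessian. The number of wells is $k$, and $\bar k=\mathbb E\,k$.

If $V_b=0$, then $V$ is strongly convex and $k=1$.

### C. Target Reachability and Chain Policies

Fix a target $S_{\rm tgt}\subseteq\mathbb R^{2d}$, a horizon $T$ and a margin $\varepsilon\in(0,1]$.

**Definition 4 (Demonstration).** A demonstration is a triple $(x_j,u_j,\tau_j)$ with $|u_j|\le1$, $0\le\tau_j\le T$ and $\mathcal B_\varepsilon(\phi(\tau_j,x_j,u_j))\subseteq S_{\rm tgt}$.

**Problem 1 (Target Reachability).** Given $\Lambda$, $T$, $\varepsilon$ and some demonstrations, but not $V$ or $G$, steer an initial state in $\mathcal B_\Lambda$ to $S_{\rm tgt}$.

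As in [1], [2], an *assignment set* is a finite list of triples $(c_j,r_j,v_j)$, each made of a center, a radius and an input signal. A *chain policy* plays $v_j$ from $\mathcal B_{r_j}(c_j)$ and uses a default control to get there. In [1] the default is zero. Ours is the braking law of Section III-D.

### D. Three Tools

*Isoperimetry* (Bakry and Ledoux [21]). Let $\nu\propto e^{-F}dx$ be a probability measure with $D^2F\succeq\lambda I$, and let $\Phi$ be the standard normal distribution function. Then $\nu(A^r)\ge\Phi(\Phi^{-1}(\nu(A))+\sqrt\lambda\,r)$ for all Borel sets $A$.

*Minami's estimate* (in the form of [22, Eq. (1.4)]). Let $A$ be a fixed symmetric $d\times d$ matrix. Let $D$ be diagonal, with independent entries whose densities are at most $\varrho$. Then $A+D$ has two or more eigenvalues in a given interval $I$ with probability at most $(d\varrho|I|)^2$.

*Locating a well.* Suppose that $\|D^3F\|\le2$, $D^2F(q)\succeq\lambda I\succ0$ and $\|\nabla F(q)\|<\lambda^2/16$. Then $F$ is $\lambda/2$-strongly convex on $\mathcal B_{\lambda/4}(q)$ and exceeds $F(q)$ on the boundary. Hence

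$$F\text{ has exactly one critical point }z\text{ in }\mathcal B_{\lambda/4}(q),\text{ it is a well, and }\|z-q\|\le2\|\nabla F(q)\|/\lambda.\tag{4}$$

## III. Reachability in Polynomial Time

We first show that one smoothed actuator excites every direction along every moving trajectory. Together with volume preservation, this gives fast controllability. Together with the energy balance, it gives fast braking. Time reversal then connects braking to the demonstrations.

### A. Uniform Excitation by One Actuator

For $K\ge\Lambda$, let $\Omega_K=\{x:\|x\|\le K,\ \|p\|\ge1/K\}$. A *Jacobi field* along a free trajectory is a solution of $\ddot w=-D^2V(q(t))w$. We call $\|(w,\dot w)(0)\|$ its initial norm.

For initial norm $1$ we have $w(\tau)=w(0)+\tau\dot w(0)+O(\tau^2)$, so

$$\max\{\|w(0)\|,\|w(\tau)\|\}\ge\tau/4\qquad(0<\tau\le1/\Lambda).\tag{5}$$

**Lemma 1 (Uniform Excitation).** With probability at least $1-\Lambda^{-2}$, the following holds. For all $K\ge\Lambda$, all $x\in\Omega_K$, and all Jacobi fields of initial norm $1$ along the free trajectory from $x$,

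$$\int_0^1\big(w(t)\cdot G(q(t))\big)^2dt\ge K^{-240}.$$

*Proof.* Condition on $V$. This fixes the free flow and its Jacobi fields, and leaves $G$ random. Fix $K$ and write $g(t)=w(t)\cdot G(q(t))$. On $[0,1]$ we have $\|x(t)\|,\|\dot x(t)\|\le CK$ and $\|(w,\dot w)\|\le C$. So $g$ is $CK$-Lipschitz in $t$.

**Step 1: One trajectory.** Some coordinate satisfies $|p_j(0)|\ge K^{-3/2}$, and so $|p_j|\ge K^{-2}$ on $[0,K^{-3}]$. By (5), this interval has a subinterval of length $K^{-4}$ on which some coordinate satisfies $|w_i|\ge K^{-4}$. On that subinterval, $q_j$ moves monotonically by at least $K^{-6}$.

Choose $m$ with $K^{-8}/2<2^{-m}\le K^{-8}$. Then $q_j$ passes through $8d$ distinct points $l2^{-m}$, at times $t_l$. Condition on all coefficients except the corresponding $8d$ coefficients $\xi_{m,l}$ of $\psi_{ij}$. Since $\beta$ vanishes at the nonzero integers,

$$g(t_l)=\text{constant}+\sigma c_\beta2^{-4m}w_i(t_l)\,\xi_{m,l}.$$

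The factor multiplying $\xi_{m,l}$ has modulus at least $K^{-38}$. Hence, for $s>0$,

$$\mathbb P\big(\max_t|g(t)|\le2s\big)\le(2sK^{38})^{8d}.$$

**Step 2: All trajectories.** For each $t\le1$, the value $g(t)$ is a $C$-Lipschitz function of $(x,w(0),\dot w(0))\in\Omega_K\times S^{2d-1}$. This set has an $s/C$-net with at most $(CK/s)^{4d}$ points. Take $s=K^{-79}$. Outside an event of probability $(CsK^{77})^{4d}\le K^{-8}$, we have $\max|g|>2s$ on the net, and therefore $\max|g|\ge s$ everywhere. The Lipschitz bound in $t$ gives $\int g^2\ge s^3/(CK)\ge K^{-239}$.

Finally, take a union bound over $K=2^n\Lambda$, $n\ge0$, and round any other $K$ up to the next such value. ∎

Let $\mathcal U_K$ be the Euclidean space of inputs on $[0,1]$ that are constant on each of $N_K=\lceil K^{240}\rceil$ equal subintervals. Let $\mathcal W_K=\{u\in\mathcal U_K:\|u\|_2\le K^{-240}\}$. Inputs in $\mathcal W_K$ satisfy $|u|\le1/K$.

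**Lemma 2 (Local Steering).** On the event of Lemma 1, let $K\ge\Lambda$, $x\in\Omega_K$ and $E(u)=\phi(1,x,u)$.

1. There is a linear map $\Gamma:\mathbb R^{2d}\to\mathcal U_K$ with $\|\Gamma\|\le K^{121}$ and $\|DE(u)\Gamma-I\|\le1/K$ for all $u\in\mathcal W_K$.
2. $E(\mathcal W_K)\supseteq\phi_1(\mathcal B_\rho(x))$, where $\rho=K^{-362}$.

*Proof.* Along the linearization at $u=0$, every Jacobi field satisfies

$$\tfrac d{dt}(w\cdot\delta p-\dot w\cdot\delta q)=(w\cdot G)\,u.$$

So the adjoint of $DE(0)$ maps a unit vector to a function $g=w\cdot G$ with $\|(w,\dot w)(1)\|=1$. Lemma 1 gives $\|g\|_2\ge K^{-120}/C$. Projecting $g$ onto $\mathcal U_K$ changes it by at most $CK/N_K$. Hence the restriction of $DE(0)$ to $\mathcal U_K$ has a right inverse $\Gamma$ of norm at most $K^{121}$.

By Grönwall's inequality and the derivative bounds, $DE$ is $C$-Lipschitz on the unit ball of $L^2$. This proves the first claim.

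On the ball $\|h\|\le K^{-361}$, the derivative of $h\mapsto E(\Gamma h)$ is within $1/2$ of the identity. By the contraction principle, the image contains the ball of radius $K^{-361}/2$ about $\phi_1(x)$. Since $\phi_1$ is $C$-Lipschitz, the second claim follows. ∎

### B. Controllability in Polynomial Time

A recurrence argument waits for a small set to return to itself, which can take exponentially long. We let the set grow instead. The free flow preserves its Gibbs measure, and each use of Lemma 2 multiplies that measure by a fixed factor.

**Theorem 1 (Polynomial-Time Controllability).** There is an absolute constant $c$ with the following property. Under Assumptions 1 and 2, with probability at least $1-\Lambda^{-2}$, every $x\in\mathbb R^{2d}$ can be steered exactly to every $x'\in\mathbb R^{2d}$, by a piecewise constant input with $|u|\le1$, in time at most $(\Lambda+\|x\|+\|x'\|)^c$.

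*Proof.* Work on the event of Lemma 1. Its conclusion and (2)–(3) remain true when $\Lambda$ increases, so we may assume $x,x'\in\mathcal B_\Lambda$. Let $\nu\propto e^{-H/\Lambda^2}dx$ be the Gibbs probability measure. It is invariant under $\phi_1$ and $\Theta$.

**Step 1: Expansion.** The function $H$ differs by at most $2\Lambda$ from a function $H_c$ with $D^2H_c\succeq I/\Lambda$. So $\nu$ agrees, up to an absolute factor, with $\nu_c\propto e^{-H_c/\Lambda^2}dx$. Apply the isoperimetric inequality to $\nu_c$ with $\lambda=\Lambda^{-3}$, and use

$$\Phi(z+h)-\Phi(z)\ge h\min\{\Phi(z),1-\Phi(z)\}/C\qquad(0\le h\le1).$$

This gives

$$\nu(A^r\setminus A)\ge\Lambda^{-2}r\,\nu(A)\qquad\text{if }\nu(A)\le\tfrac12,\ r\le1.\tag{6}$$

**Step 2: The region without excitation.** By (2), the integral of $e^{-(H-H(0))/\Lambda^2}$ lies between $1/C$ and $C(\pi\Lambda^3)^d$. So the density of $\nu$ is at least $\Lambda^{-4d}$ on $\mathcal B_{2\Lambda}$, and at most $Ce^{-\|x\|^2/\Lambda^3}$ everywhere. In particular, the density of $\|x\|$ at $s\ge\Lambda^5$ is at most $s^{-d}$.

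The momentum is Gaussian with covariance $\Lambda^2I$, so the density of $\|p\|$ at $s$ is at most $s^{d-1}$. Since $d\ge2$, for $K\ge\Lambda^5$ we obtain

$$\nu(\mathbb R^{2d}\setminus\Omega_K)\le2K^{-d/2},\qquad\nu(\Omega_K^r\setminus\Omega_K)\le2rK^{-d/2}.\tag{7}$$

**Step 3: A seed.** From $x$, apply either $u=1$ or $u=-1$ for time $\tau=\Lambda^{-3}$. The two final momenta differ by $2\tau G(q)+O(\Lambda\tau^2)$. So one of the two final states, say $x_1$, lies in $\Omega_{\Lambda^5}$.

By Lemma 2, every point of $A_0=\phi_1(\mathcal B_{\rho_0}(x_1))$ is reachable from $x$ within time $2$, where $\rho_0=\Lambda^{-1810}$. By Step 2, $\nu(A_0)\ge\Lambda^{-Cd}$.

**Step 4: Growth.** We now use Lemma 2 at a finer scale, at which the region in (7) is negligible compared with the seed. Choose $K=\Lambda^{C}\ge\Lambda^5$ such that $K^{-d/2}\le\Lambda^{-3}\nu(A_0)$. The exponent is absolute by Step 3. Put $\rho=K^{-362}$ and

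$$D_n=A_n\cap\Omega_K,\qquad A_{n+1}=\phi_1(A_n\cup D_n^\rho).$$

By Lemma 2, every point of the compact set $A_n$ is reachable within time $n+2$. The measures $\nu(A_n)$ are nondecreasing, so (7) gives $\nu(D_n)\ge\nu(A_n)/2$.

A point of $D_n^\rho\setminus D_n$ that belongs to $A_n$ must lie in $\Omega_K^\rho\setminus\Omega_K$. Therefore, while $\nu(A_n)\le1/2$, (6) and (7) give

$$\nu(A_{n+1})-\nu(A_n)\ge\rho\,\nu(A_n)\big(\tfrac12\Lambda^{-2}-2\Lambda^{-3}\big)\ge\rho\Lambda^{-3}\nu(A_n).$$

Hence $\nu(A_n)>1/2$ for some $n\le C\rho^{-1}\Lambda^3d\log\Lambda\le\Lambda^C$.

**Conclusion.** The same construction from $\Theta x'$ gives a reachable set $A'$ with $\nu(A')>1/2$. By time reversal, every point of $\Theta A'$ can be steered to $x'$ within time $\Lambda^C$. The sets $A_n$ and $\Theta A'$ both have measure above $1/2$, so they intersect. ∎

**Remark 1.** The bound does not involve the number of wells, and the free flow may be integrable, chaotic or mixed. Some perturbation is necessary: $V_0=\frac12\|q\|^2$ with $G_0=e_1$ satisfies both assumptions and is uncontrollable.

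### C. The Wells of a Smoothed Potential

Theorem 1 shows that fast experts exist, but it does not find their inputs without a model. For that purpose we study the states at which damping can stall. From now on we also require $\Lambda\ge\bar k$, and we set

$$\eta=\Lambda^{-32},\qquad\kappa=\eta^{10}.$$

**Lemma 3 (No Flat Critical Points).** With probability at least $1-C\Lambda^{-2}$, every $q$ with $\|\nabla V(q)\|\le\eta$ satisfies $|\lambda_{\min}(D^2V(q))|>\eta$.

*Proof.* Condition on the $\psi_{0j}$ and write

$$V=V_{s,a}=U+\tfrac s2\|q\|^2-a\cdot q,$$

where $s$ is uniform on $[-\sigma,\sigma]$ and $a$ is uniform on $Q=[-\sigma,\sigma]^d$. Let $k(s,a)$ be the number of wells of $V_{s,a}$. Put $b=\Lambda^{-6}$ and $\rho=\Lambda^{-16}$, so that $\eta=\rho^2$.

Discard the parameters with $s>\sigma-b$, and those with $a$ at distance less than $2b\Lambda^2$ from $\partial Q$. They have probability at most $C\Lambda^{-2}$. Fix $s$. Call a remaining $a$ *bad* if some $q$ violates the conclusion, and call such a $q$ a witness. By (3), $\|q\|\le\Lambda^2$.

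Consider the compact set of pairs $(a,a')$ such that $a$ is bad and $\|a'-a-bq\|\le\rho$ for some witness $q$ of $a$. Every such $a'$ lies in $Q$. For each bad $a$, the section of this set contains a ball of radius $\rho$. We now bound the sections with $a'$ fixed.

At $q$, the potential $V_{s+b,a'}$ has gradient of norm at most $2\rho$ and Hessian at least $(b-\eta)I$. By (4), it has a well $z$ with $\|z-q\|\le C\rho/b$. Put $h=q-z$ and $A=D^2U(z)+sI$. Then $|\lambda_{\min}(A)|\le C\rho/b$. Since $\nabla V_{s,a}(z)=a'-bz-a$, Taylor's formula gives

$$a=a'-bz+Ah+g,\qquad\|g\|\le C\rho^2/b^2.$$

It follows that $(A+bI)h=a+bq-a'-g$, which has norm at most $\rho+\|g\|$.

The symmetric matrix $A(A+bI)^{-1}$ has norm at most $1$, and it has an eigenvalue of modulus at most $C\rho/b^2$. So, with $\theta=C\rho/b^2=C\Lambda^{-4}$, the vector $a-(a'-bz)$ lies in a ball of radius $(1+\theta)\rho$ and in a slab of half-width $\theta\rho$. Their intersection depends only on $z$ and has volume at most $C\sqrt d\,\theta\operatorname{vol}(\mathcal B_\rho)$.

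Given $a'$, there are $k(s+b,a')$ choices of $z$. By Fubini's theorem,

$$\operatorname{vol}\{a\text{ bad}\}\le C\sqrt d\,\theta\int_Qk(s+b,a')\,da'.$$

Averaging over $s$ and the $\psi_{0j}$ bounds the remaining probability by $C\sqrt d\,\theta\bar k\le\Lambda^{-2}$. ∎

**Lemma 4 (Observable Modes).** With probability at least $1-C\Lambda^{-2}$, the conclusion of Lemma 3 holds and every well $z$ has the following properties. The eigenvalues of $D^2V(z)$ are simple and at least $\kappa$ apart, and each unit eigenvector $v$ satisfies $|G(z)\cdot v|\ge\kappa$.

*Proof.* By Markov's inequality, $k\le\Lambda^3$ except with probability $\Lambda^{-2}$.

Choose $\ell=2^{-m}\in[\eta^4/2,\eta^4]$. Let $W$ be the level-$m$ part of $\sigma\sum_j\psi_{0j}(q_j)$, and let $V'=V-W$. Then $W$ and $V'$ are independent, $\|\nabla W\|\le\ell^3$ and $\|D^2W\|\le\ell^2$.

Call a well of $V'$ *firm* if its Hessian is at least $\frac\eta2I$. By (4), firm wells are at least $\eta/8$ apart, and each has a well of $V$ within $C\eta^{11}$. So there are at most $k$ of them. Conversely, on the event of Lemma 3, each well $z$ of $V$ has a firm well $z'$ within $C\eta^{11}$, and

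$$D^2V(z)=D^2V'(z')+D^2W(z')+O(\eta^{11}).\tag{8}$$

Condition on a $V'$ with at most $\Lambda^3$ firm wells, and fix one of them, $z'$. On $[-1,1]$ we have $\beta''(s)=8(1-s^2)^2(7s^2-1)$, so the integer translates of $\beta''$ have no common zero. Hence $D^2W(z')$ is diagonal, with independent entries of density at most $C/(\sigma\ell^2)$.

The eigenvalues of $D^2V'(z')+D^2W(z')$ lie within $\ell^2$ of those of $D^2V'(z')$. If two of them are within $2\kappa$ of each other, they lie together in one of $Cd\ell^2/\kappa$ fixed intervals of length $4\kappa$. By Minami's estimate, this has probability at most

$$Cd^3\kappa/(\sigma^2\ell^2)\le C\Lambda^5\eta^2.$$

A union bound over the firm wells, together with (8), proves the separation.

Now condition on $V$. The coordinates of $G(z)$ are independent. By the level-$0$ coefficients, their densities are at most $C/\sigma$. So $\mathbb P(|G(z)\cdot v|<\kappa)\le C\sqrt d\,\kappa/\sigma$. A union bound over at most $d\Lambda^3$ pairs $(z,v)$ finishes the proof. ∎

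### D. Model-Free Braking

Call the plant *regular* if the conclusions of Lemmas 1 and 4 hold. This has probability at least $1-1/\Lambda$. Set

$$\gamma=\eta^4,\qquad\alpha=\gamma^{486}.$$

By *damping* we mean the feedback $u=-\gamma y$, under which $\dot H=-\gamma y^2$.

**Lemma 5 (Dissipation).** Let the plant be regular and let $0<\zeta\le\Lambda^{-2}$. If a damped trajectory stays in $\mathcal B_{\Lambda^2}$ and $\|\nabla H(x(0))\|\ge\zeta$, then $\int_0^2y^2dt\ge\zeta^{485}$.

*Proof.* Along the free trajectory from $x(0)$, the momentum $p$ is itself a Jacobi field, with initial norm $\|\nabla H(x(0))\|$. By (5), $\|p\|\ge\zeta^2$ at time $0$ or at time $4\zeta$. Apply Lemma 1 from that time, with $K=\zeta^{-2}$. The output $y_0$ of the free trajectory then satisfies $\int_0^2y_0^2\ge\zeta^{484}$.

On $[0,2]$, the damped and free trajectories differ by at most $C\gamma\|y\|_2$. Hence $\|y_0\|_2\le(1+C\gamma\Lambda^2)\|y\|_2\le2\|y\|_2$. ∎

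**Algorithm 1 (Braking).** Repeat the following two steps $n_0=\lceil\Lambda^3/\alpha\rceil$ times, and then damp forever.

1. *Damp* over consecutive windows of length $2$. Stop at the end of a window if this phase has lasted at least $1/\eta+2$ and that window has $\int y^2<(\alpha^4)^{485}$.
2. *Kick.* Apply $u=\alpha$ for time $\alpha$. Then apply, for unit time, an input drawn uniformly from $\mathcal W_K$, where $K=\alpha^{-3}$.

The algorithm knows only $\Lambda$ and measures only $y$.

**Theorem 2 (Polynomial-Time Braking).** There is a time $T_b=\Lambda^c$ with the following property. Let the plant be regular and let $x(0)\in\mathcal B_\Lambda$. Algorithm 1 keeps $|u|\le1$ and $H\le H(x(0))+1/\Lambda$, and its last kick ends before $T_b$. With probability at least $1-e^{-\Lambda}$ over the kicks, there is a well $z$ such that

$$\|x(t)-(z,0)\|\le e^{1-t/T_b}\qquad\text{for all }t\ge T_b.\tag{9}$$

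*Proof.* For a symmetric matrix $A$, write $J_A=\begin{pmatrix}0&I\\-A&0\end{pmatrix}$.

**Step 1: Stops and kicks.** As long as $H\le H(x(0))+1/\Lambda$, (2) keeps the state in $\mathcal B_{\Lambda^2}$ and the energy in an interval of length $4\Lambda^2$. In particular $|u|\le1$.

Under damping, $\|\nabla H\|$ changes by at most an absolute factor over a window. So Lemma 5 gives $\|\nabla H(\bar x)\|\le C\alpha^4\le\alpha^3$ at every stopping state $\bar x=(\bar q,\bar p)$.

During the kick that follows, $\|\nabla H\|\le C\alpha$. So the state moves by at most $C\alpha$, and the energy changes by at most $C\alpha^2$. Since $Cn_0\alpha^2<1/\Lambda$, the energy bound holds throughout, by induction. After the constant part of the kick, $p=\alpha^2G(\bar q)+O(\alpha^3)$. The state is then in $\Omega_K$, so Lemma 2 applies to the random part.

Every window that fails the stopping test removes energy at least $\gamma(\alpha^4)^{485}$. Hence the whole loop lasts at most $\Lambda^C$.

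By Lemma 3, at each stop $\lambda_{\min}(D^2V(\bar q))$ is either below $-\eta$ or above $\eta$. We call these saddle stops and well stops.

**Step 2: Leaving a saddle.** At a saddle stop, let $A=D^2V(\bar q)$ have least eigenvalue $-\lambda^2$, with $\lambda>\sqrt\eta$. Then $J_A$ has a unit eigenvector $v$ with eigenvalue $\lambda$. Along the flow of $J_A$, the form $F=q^\top(A+2\lambda^2I)q+\|p\|^2$ satisfies $\dot F=4\lambda^2q\cdot p\le2\lambda F$. Hence

$$\|e^{tJ_A}\|\le C\eta^{-1/2}e^{\lambda t}\qquad(t\ge0).$$

Call $u\in\mathcal W_K$ *stuck* if $\|\nabla H\|<\gamma$ during the first $1/\eta$ time units of the damping that follows it. If $u$ is not stuck, Lemma 5 shows that this damping phase removes energy at least $\gamma^{486}=\alpha$. The next stop then has energy at most $H(\bar x)-\alpha/2$.

During those $1/\eta$ time units, a stuck trajectory stays within $C(\alpha+\gamma/\eta)\le C\eta^3$ of $\bar x$. On this ball, the Jacobian of the damped vector field is within $C\eta^3$ of $J_A$. By variation of constants and Grönwall's inequality, the difference $\Delta$ of two stuck trajectories satisfies

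$$\|\Delta(t)-e^{tJ_A}\Delta(0)\|\le C\eta\,e^{\lambda t}\|\Delta(0)\|\qquad(0\le t\le1/\eta).$$

Suppose that $u$ and $u+h\Gamma v$ are both stuck, where $h\in\mathbb R$. Lemma 2 gives $\Delta(0)=h(v+O(\alpha^3))$, and so $\|\Delta(1/\eta)\|\ge|h|e^{\lambda/\eta}/2$. Since $\|\Delta\|\le C\eta^3$, we get $|h|\le\exp(-\eta^{-1/2})$.

Thus every line parallel to $\Gamma v$ meets the stuck set in a set of diameter at most $K^{121}\exp(-\eta^{-1/2})$. The ball $\mathcal W_K$ has dimension $N_K$ and radius $K^{-240}$, so

$$\mathbb P(u\text{ is stuck})\le C\sqrt{N_K}\,K^{361}\exp(-\Lambda^{16})\le e^{-2\Lambda}.$$

With probability at least $1-e^{-\Lambda}$, no kick at a saddle stop is stuck. In that case the $n_0$ stops cannot all be saddle stops, because $(n_0-1)\alpha/2>4\Lambda^2$.

**Step 3: Staying in a well.** At a well stop, (4) gives a well $z$ with $\|\bar x-(z,0)\|\le\alpha$. By Lemma 3, $D^2V(z)\succ\eta I$. Put $X=x-(z,0)$ and $\mathcal E=H-V(z)$. For $\|X\|\le\eta/4$, the function $H$ is $\eta/2$-strongly convex, and

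$$\tfrac\eta4\|X\|^2\le\mathcal E\le\|X\|^2.\tag{10}$$

After the kick, $\|X\|\le C\alpha$. Damping does not increase $\mathcal E$, so it keeps $\|X\|\le C\alpha/\sqrt\eta$. At the next stop, strong convexity gives $\|X\|\le2\alpha^3/\eta\le\alpha$ again. By induction, $\|X\|\le C\alpha/\sqrt\eta$ throughout the final damping phase.

**Step 4: Exponential convergence.** Now let $A=D^2V(z)$, so that $\|e^{tJ_A}\|\le C\eta^{-1/2}$. Take any interval of length $T_1=\eta^{-11}$ in the final phase, and relabel it $[0,T_1]$. Let $y_{\rm lin}=G(z)\cdot p_{\rm lin}$, where $p_{\rm lin}$ is the momentum of $e^{tJ_A}X(0)$.

This function is a sum of $2d$ exponentials $e^{\pm i\omega_jt}$, where the $\omega_j^2$ are the eigenvalues of $A$. By Lemma 4, the frequencies are at least $\kappa/3$ apart, and the squared moduli of the coefficients sum to at least $\kappa^2\eta\|X(0)\|^2/2$. The Gram matrix of the exponentials on $[0,T_1]$ has diagonal entries $T_1$ and off-diagonal entries of modulus at most $6/\kappa$. Its least eigenvalue is therefore at least $T_1-12d/\kappa\ge2$. Hence

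$$\|y_{\rm lin}\|_2\ge\eta^{11}\|X(0)\|.$$

The true motion satisfies $\dot X=J_AX+O(\|X\|^2+\gamma|y|)$. By (10), $\|X(t)\|\le2\|X(0)\|/\sqrt\eta$. Variation of constants gives

$$\|y-y_{\rm lin}\|_2\le\eta^{-19}\|X(0)\|^2+\eta^{-8}\|y\|_2.$$

Since $\|X(0)\|\le\eta^{31}$, the last two displays imply $\|y\|_2\ge\eta^{20}\|X(0)\|$. Therefore $\mathcal E(T_1)\le(1-\eta^{44})\mathcal E(0)$.

Iterating and using (10), we get $\|X\|\le\exp(-\eta^{56}t)$ after $t$ time units of the final phase. So (9) holds for any $T_b$ that exceeds both $\eta^{-56}$ and the bound on the duration of the loop. ∎

### E. From Expert Demonstrations to Chain Policies

Set

$$S=2\big(T_b^2+4T+\log(1/\varepsilon)\big),\qquad t_b=T_bS,\qquad r=e^{-S/2}/t_b.$$

The *braking chain policy* runs Algorithm 1 for time $t_b$. It then plays the signal of the first triple whose ball contains the state.

Triples are built from demonstrations in two ways.

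- A demonstration that starts at rest in a well $z$ gives the triple $((z,0),r,u_j)$.
- A demonstration that starts at an arbitrary $x_j\in\mathcal B_\Lambda$ needs one *braking experiment*. Start the plant at $\Theta x_j$, run Algorithm 1 for time $t_b$, and record the input $u(\cdot)$ and the final state $x(t_b)$. The triple has center $c_j=\Theta x(t_b)$ and radius $r$. Its signal is $u(t_b-\cdot)$ followed by $u_j$.

**Theorem 3 (One Demonstration per Well).** Let Assumptions 1 and 2 hold, and let $\Lambda\ge\max\{\Lambda_0,d,R,1/\sigma,\bar k\}$. With probability at least $1-1/\Lambda$ over the plant, the following holds for every target and all $T$ and $\varepsilon$. In each case below, success means that the braking chain policy reaches $S_{\rm tgt}$ within time

$$2t_b+T\le\Lambda^c\big(1+T+\log(1/\varepsilon)\big).$$

1. **One demonstration per well.** Given one demonstration from rest in each of the $k$ wells, the policy succeeds from every $x\in\mathcal B_\Lambda$ with probability at least $1-e^{-\Lambda}$.
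2. **Existence.** If $S_{\rm tgt}\supseteq\mathcal B_\varepsilon(x^*)$ for some $x^*\in\mathcal B_\Lambda$, then such demonstrations exist with $T\le\Lambda^c$.
3. **Arbitrary expert.** Let $\pi$ be a $\Theta$-invariant distribution on $\mathcal B_\Lambda$. Take $M$ demonstrations with independent initial states drawn from $\pi$, and one braking experiment for each. From a fresh $x\sim\pi$, the policy fails with probability at most
$$\frac k{eM}+(k+1)e^{-\Lambda}.$$
4. **One well.** If $k=1$, then any single demonstration starting in $\mathcal B_\Lambda$, with one braking experiment, gives success from every $x\in\mathcal B_\Lambda$ with probability at least $1-2e^{-\Lambda}$.

*Proof.* Let the plant be regular. Say that a braking run *settles at* $z$ if (9) holds. Such a run ends within $e^{1-S}\le r/2$ of $(z,0)$. By (4), distinct wells are at least $\eta/4$ apart, which is much larger than $r$. By Grönwall's inequality, $u_j$ steers the ball of radius $\varepsilon e^{-4T}\ge r$ about $x_j$ into $S_{\rm tgt}$.

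These facts and Theorem 2 prove part 1. Part 2 follows from Theorem 1, since all wells lie in $\mathcal B_{\Lambda^2}$ by (3).

**Step 1: A settled experiment gives a valid triple.** Suppose that the experiment settles at $z$. By time reversal, the reversed input steers $c_j$ exactly to $x_j$. Apply the same input from any point of $\mathcal B_r(c_j)$, and let $\Delta(t)$ be the difference of the two trajectories. The crude amplification bound $e^{4t_b}$ is too large, so we use the stability of the well.

Let $A=D^2V(z)$. For $t\le t_b-T_b$, (9) and $u=-\gamma y$ give

$$\dot\Delta=(J_A+P(t))\Delta,\qquad\|P(t)\|\le C\big(e^{-(t_b-t)/T_b}+\|\Delta(t)\|\big).$$

As long as $\|\Delta\|\le1/t_b$, we have $\int\|P\|\,dt\le CT_b$. Since $\|e^{tJ_A}\|\le C\eta^{-1/2}$, the error grows on this interval by a factor of at most $C\eta^{-1/2}\exp(CT_b\eta^{-1/2})$. The last $T_b$ time units contribute a further factor $e^{4T_b}$.

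Because $T_b\ge\eta^{-56}$, the product of these factors is less than $e^{T_b^2}$. Now $e^{T_b^2}r=\varepsilon e^{-4T}/t_b$. So the condition $\|\Delta\|\le1/t_b$ is never violated, and the trajectory ends within $\varepsilon e^{-4T}$ of $x_j$.

The signal of the triple therefore steers all of $\mathcal B_r(c_j)$ into $S_{\rm tgt}$. This ball contains the endpoint of every run that settles at $z$. With Theorem 2, this proves part 4.

**Step 2: Missing wells.** Let $\pi_z$ be the probability that a run from $x\sim\pi$ settles at $z$. By $\Theta$-invariance, each experiment settles at $z$ with the same probability, independently of the others.

Suppose that the test run settles at $z$. The policy can then fail in only two ways. Either no experiment settles at $z$, which has probability $(1-\pi_z)^M$. Or an unsettled experiment precedes the first one that settles at $z$, which has probability at most $e^{-\Lambda}/\pi_z$. The total failure probability is thus at most

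$$e^{-\Lambda}+\sum_{z:\pi_z>0}\big(\pi_z(1-\pi_z)^M+e^{-\Lambda}\big)\le\frac k{eM}+(k+1)e^{-\Lambda}.$$

This proves part 3. ∎

**Remark 2.** In part 1, the wells need not be known in advance. One can ask the expert for a demonstration whenever braking ends outside all current balls, and center a new ball of radius $r$ there. Settled runs cause at most $k$ such requests, and no resets are needed. In part 4, the demonstration may have length zero, so one braking experiment from $\Theta x^*$ replaces the expert.

## IV. Lower Bounds

### A. The Cost of Waiting

We first show why the zero default had to be replaced.

**Proposition 1 (Waiting Is Exponential).** Consider a chain policy with zero default and $N$ balls of radius at most $r$. Suppose that the target lies in a ball of radius $r$. Let the initial state be uniform on $\mathcal B_{R_0}$, and let $v$ bound the speed of free trajectories that start there. The probability of reaching the target by time $t$ is at most

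$$(N+1)(1+vt/r)(2r/R_0)^{2d}.$$

*Proof.* Success requires the free trajectory to meet one of the $N+1$ balls by time $t$. It then lies in the concentric ball of radius $2r$ at some multiple of $r/v$ in $[0,t]$. By volume preservation, each such event has probability at most $(2r/R_0)^{2d}$. ∎

For $R_0\ge4r$, a constant success probability thus forces $(N+1)(1+vt/r)$ to be of order at least $4^d$, whether or not the flow is ergodic. The radii certified in [1] satisfy $r(1+e^{L\tau})\le\tau\sup\|Gu\|$, where $L$ is the Lipschitz constant and $\tau$ is the length of the signal. So $r\le\sup\|Gu\|/L$, and the obstruction applies once $R_0$ exceeds four times both this value and the radius of the target.

### B. One Demonstration per Well Is Necessary

We now require all trajectories to respect an energy cap $H\le\bar E$. A learner may request demonstrations from $M$ wells of its choice, and may run experiments from states of its choice while observing the full state. It is then started at rest in a uniformly random well. Let $t$ bound the total duration of its runs, with each run counted as at least one time unit.

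**Proposition 2 (Necessity).** For all $k\ge1$ and $d\ge2$, there are a target, a cap, an expert and a distribution over smoothed plants with exactly $k$ wells, with $\Lambda$ polynomial in $k$ and $d$, such that the following holds. With probability at least $1-2/\Lambda$, the expert has a demonstration of length at most $\Lambda^c$ below the cap from every well. Every learner succeeds with probability at most $M/k+Ct\,2^{-d}$.

*Proof.* **Step 1: Construction.** Let $z_i=10ie_1$ for $1\le i\le k$. Choose a smooth function $W$ of one variable, with second and third derivatives bounded by an absolute constant, such that:

- $W(s)=\frac12(s-10i)^2$ for $|s-10i|\le2$, and $W\ge2$ elsewhere;
- $W$ has the same profile between any two consecutive minima, with one nondegenerate maximum there, and it has no other critical points;
- $|W'|\ge1$ outside $[8,10k+2]$, and $W(s)=s^2/2$ for $|s|\ge Ck$.

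Let $\chi$ be a smooth radial bump supported in $\mathcal B_{1/4}$, with $0\le\chi\le\chi(0)=1$. For independent uniform unit vectors $\theta_i$, set $G_0=e_1$ and

$$V_0(q)=a\Big(W(q_1)+\tfrac12\sum_{j\ge2}q_j^2-h\sum_{i=1}^k\chi(q-z_i-\theta_i)\Big).$$

Here $a$ and $h$ are small absolute constants, chosen so that Assumption 1 holds and $V_0$ is strongly convex on each bowl $\mathcal B_2(z_i)$. Assumption 2 holds with $\mu=a$ and $R=Ck^2$. Take $\sigma=1/(Ck^2d^2)$. The perturbation then preserves the number of wells, and changes the potential by at most $ah/100$ on the bowls.

Let $\bar E=a(1-h)/2$ and $S_{\rm tgt}=\{x:\min_i\|q-z_i\|\ge1-h/4\}$. Below the cap, a trajectory stays in one bowl. It can meet the target only inside that bowl's dent, $\mathcal B_{1/4}(z_i+\theta_i)$.

**Step 2: The expert.** The rest state $(z_i+\theta_i,0)$ has energy below $\bar E-ah/4$, and it lies in the target with margin $h/4$. The expert brakes from this state and replays the reversed input from the well. By Theorem 2 and Step 1 of the proof of Theorem 3, this is a demonstration below the cap whenever the plant is regular and the run settles. This holds for all $i$ with probability at least $1-2/\Lambda$.

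If the procedure breaks the cap or misses the target, the expert returns nothing. In either case, its answer in bowl $i$ does not depend on $\theta_j$ for $j\ne i$.

**Step 3: The learner.** Reveal the perturbation to the learner. Compare its run with an auxiliary run in which a bowl has its dent only after a demonstration has been requested there. The two runs agree until the trajectory meets the dent of an undemonstrated bowl.

In the auxiliary run, $\theta_i$ is independent of the history until bowl $i$ is requested. Speeds are bounded below the cap. So the configurations visited are covered by $Ct$ balls of radius $1/4$, each centered at the configuration at the start of a short time interval. In an undemonstrated bowl, such a ball meets the dent only if $\theta_i$ lies within $1/2$ of a point determined by the history. This confines $\theta_i$ to a spherical cap of angular radius $\pi/6$, which has probability at most $2^{1-d}$.

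Hence an undemonstrated dent is met with probability at most $Ct\,2^{-d}$. Otherwise, success requires the test well to have been demonstrated, which has probability at most $M/k$. ∎

On these plants, the policy of Theorem 3 respects the cap and succeeds in polynomial time with $k$ demonstrations. For $k=1$, the proposition shows that a single demonstration lowers the time from exponential to polynomial.

## V. Conclusions and Future Work

After a small random perturbation, a confined mechanical system with one bounded input is controllable in time polynomial in its dimension. The number of demonstrations needed to reach a target without a model is at most the number of potential wells, and this is sharp under an energy cap. The proofs use volume preservation, the energy balance and time reversal. They use neither ergodicity nor recurrence.

The results have clear limits. The exponents are very large and we have not optimized them, so the theorems separate polynomial from exponential cost but do not give practical tuning rules. The mass matrix is constant, and the perturbed actuator acts weakly on every coordinate. As in [1], the dynamics are noise-free and demonstrations are replayed in open loop. Parts 3 and 4 of Theorem 3 also need an exact reset for each braking experiment.

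Natural next steps are to treat configuration-dependent inertia and to stabilize the replay against noise. It also remains open whether $\bar k$ can be removed from the braking time, and whether fewer than $k$ demonstrations suffice when the policy may use arbitrarily high energies.
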